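# Model-free Optimal Control of Constrained-Input Nonlinear Systems Can Be Exponentially Hard Without an Initial Admissible Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much experimentation is needed to control an unknown input-affine system nearly optimally. Known critic and actor features are assumed to represent the optimal value function and the pre-saturation policy exactly. The state is measured exactly and computation is not counted. Without input constraints, a number of trials quadratic in the network size suffices, and no admissible policy is needed. With the usual tanh input cost, polynomially many trials suffice if an admissible policy is given and Lipschitz and quadratic growth bounds hold. With the constraint and without such a policy, learning is still possible but can be exponentially slower. We construct smooth, globally stabilizable plants with $O(k)$ neurons, and with dimensions and Lipschitz constants polynomial in $k$, on which every algorithm needs time exponential in $k$ to approach the origin. Without resets, the time and the peak of the state are doubly exponential. A bound of the same kind holds for a single saturating input with quadratic cost and $O(k^2)$ neurons.

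## 1 Introduction

Adaptive dynamic programming solves the Hamilton-Jacobi-Bellman (HJB) equation with two networks, a critic and an actor. Input bounds are usually handled by the non-quadratic cost of Lyshevski [1]. Policy iteration for this cost [2] starts from an admissible policy, which is hard to find when the plant is unknown.

Much work has tried to remove this requirement. Examples are synchronous tuning laws [3], [4], value iteration [5], and recent data-driven initializations [6], [7]. Guo and Zhao [8] proposed a synchronous law that uses neither a model nor an admissible policy. Zhao and Guo [9] carried it over to constrained inputs by letting the actor represent the policy before saturation. Their analysis assumes accurate networks, bounded activations and persistent excitation. It leaves open whether accurate networks make it feasible to dispense with the admissible policy, and whether the input constraint matters to the answer.

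Several obstacles to learning are known. The HJB equation can have exponentially many solutions [10]. Stabilizing an unknown discrete-time linear system can be exponentially expensive in its dimension [11], [12]. Closest to this paper are the exponential lower bounds for Markov decision processes with linear optimal value functions [13], [14]. They use finite action sets and random rewards. They do not cover smooth deterministic dynamics with a strictly convex input cost, where the unconstrained problem turns out to be easy.

In this paper we show that the difficulty comes from combining the two features of [9], the input constraint and the absence of an admissible policy. Let $N$ be the number of neurons. With exact networks and resets, and under the assumptions stated below, the worst-case effort is as follows.

| Input | Admissible policy given | Effort |
|---|---|---|
| unconstrained | no | $O(N^2+mN)$ trials (Theorem 1) |
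| constrained, tanh cost | yes | polynomial time (Theorem 3) |
| constrained, tanh cost | no | time $2^{\Omega(N)}$ (Theorem 2) |

Here $m$ is the number of inputs. The main result is Theorem 2, which applies to every algorithm and every exploration signal.

Some of our tools are borrowed. Theorem 1 adapts optimistic elimination [15]–[17]. The hard plants are completed by the converse HJB method [18]. Hiding a parameter among the vertices of a cube, or behind a ridge nonlinearity, appears in [14] and [19]. Theorem 3 uses the counting argument of [20], the self-concordance of the logistic loss [21], and the idea of moving the starting point backwards along a known trajectory [22].

Section 2 formulates the problem. Section 3 gives the algorithm and the three theorems, and Sections 4 to 6 prove them.

## 2 Problem Formulation

Consider the system and performance index
$$\dot x=f(x)+g(x)u,\quad x(0)=\xi\neq0,\qquad J=\int_0^\infty\big(Q(x)+U(u)\big)\,dt, \tag{1}$$
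where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The maps $f,g$ are locally Lipschitz with $f(0)=0$, and $Q$ is continuous and positive definite. We normalize the input bound and the input weights to one, and consider three costs.

| Case | Inputs | $U(u)$ | $\vartheta(s)$ | $\psi(s)$ |
|---|---|---|---|---|
| tanh | $u\in[-1,1]^m$ | $2\sum_i\int_0^{u_i}\tanh^{-1}s\,ds$ | $\tanh s$ | $2\ln\cosh s$ |
| saturated quadratic | $u\in[-1,1]^m$ | $u^\top u$ | $\operatorname{sat}s$ | $s^2-(\lvert s\rvert-1)_+^2$ |
| unconstrained | $u\in\mathbb R^m$ | $u^\top u$ | $s$ | $s^2$ |

In each case $\psi'=2\vartheta$ and $|\vartheta(s)|\le|s|$. Also
$$\Psi(v):=\sum_i\psi(v_i)=\max_u\big(2u^\top v-U(u)\big),$$
with the maximum attained at $u=\vartheta(v)$, applied componentwise.

**Definition 1.** A locally Lipschitz policy $\mu$ is *admissible* on a set $\Omega$ if it respects the input constraint and drives every $x\in\Omega$ to the origin with finite cost $V^\mu(x)$.

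The HJB equation is
$$0=Q+\nabla V^\top f-\Psi(v),\qquad v=-\tfrac12g^\top\nabla V. \tag{2}$$
Call a solution *proper* if $V$ is $C^1$, positive definite and radially unbounded, and $v$ is locally Lipschitz. For such a solution, along any trajectory,
$$\dot V+Q+U(u)=U(u)-2u^\top v+\Psi(v)\ge0, \tag{3}$$
with equality for $u=\vartheta(v)$. Hence $\vartheta(v)$ is globally stabilizing, and $V$ equals the least cost $V^*$ over inputs that drive the state to the origin.

As in [9], the critic and the actor are
$$V_W=w_c^\top\phi_c,\qquad v_W=w_a^\top\phi_a,\qquad W=(w_c,w_a).$$
The features $\phi_c:\mathbb R^n\to\mathbb R^{N_c}$ and $\phi_a:\mathbb R^n\to\mathbb R^{N_a}$ are $C^1$ and locally Lipschitz, respectively. Weights are measured in the Euclidean norm.

**Assumption 1.** There are a compact set $\mathcal W$ and a number $\kappa\ge2$ such that:

a. For some $W^*\in\mathcal W$, the pair $(V_{W^*},v_{W^*})$ is a proper solution of (2).

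b. $|W|\le\kappa$, $|\phi_c(x)|\le\kappa V_W(x)$ and $|\phi_a(x)|^2\le\kappa Q(x)$ for all $W\in\mathcal W$ and all $x$.

Item a says that the reconstruction errors vanish. Item b excludes indefinite critics, but it does not make any candidate policy stabilizing. It implies
$$V_{W'}\le\kappa^2V_W\qquad(W,W'\in\mathcal W). \tag{4}$$
Let $d\le N_c+mN_a$ be the dimension of the span of $\mathcal W$.

**Definition 2.** A *learner* knows $Q,U,\phi_c,\phi_a,\mathcal W,\kappa$ and $\xi$. It observes the state, chooses the input causally, may randomize, and may reset the state to $\xi$. A *trial* is a stretch between resets.

The lower bound uses only the following property. Once its random seed is fixed, a learner has a well-defined run on every bounded Lipschitz plant. If two plants have the same $g$, and their drifts agree at all states of the first run up to time $t$, then the two runs agree up to time $t$. The learner may therefore be told $g$, and the values of $f$ along its trajectory.

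## 3 Online Learning to Solve the HJB Equation and Its Limits

For a trajectory segment $I=[t_0,t_1]$, define the integral Bellman error
$$E_I(W)=V_W(x(t_1))-V_W(x(t_0))+\int_I\big(Q+2u^\top v_W-\Psi(v_W)\big)\,dt. \tag{5}$$
This is the error in the exploration-HJB equation of [9], with exploration $u-\vartheta(v_W)$. It is computed without $f$ or $g$. By (3), $E_I(W^*)=0$ for every input. If $u=\vartheta(v_W)$ on $I$, then
$$E_I(W)=V_W(x(t_1))-V_W(x(t_0))+\int_I(Q+U)\,dt. \tag{6}$$

**Algorithm 1.** Fix $\epsilon\in(0,1]$, and set $\mathcal W_1=\mathcal W$ and $\xi_1=\xi$. Stage $j$ starts at the state $\xi_j$.

1. Choose $W_j\in\mathcal W_j$ minimizing $V_W(\xi_j)$, and call the minimum $s_j$.
2. Apply $u=\vartheta(v_{W_j})$ until the error of $W_j$ over this stage reaches $\epsilon s_j$.
3. Let $E_j$ be (5) for the completed stage, and set $\mathcal W_{j+1}=\{W\in\mathcal W_j:E_j(W)=0\}$. Let $\xi_{j+1}$ be the current state, or $\xi$ if resets are used.

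**Theorem 1.** *Under Assumption 1, Algorithm 1 has a finite number $M$ of stages, and $x(t)\to0$ in the last one. Stage $j$ costs at most $(1+\epsilon)V^*(\xi_j)$. For all three costs,*
$$M\le(1+22\kappa^3/\epsilon)^d,$$
*and in the unconstrained case*
$$M\le1+N_c+mN_a+\tfrac12N_a(N_a+1).$$
*Without resets, the total cost is at most $2(2\kappa^2)^MV^*(\xi)$.*

So exact networks suffice, with no exploration signal and no admissible policy. Under input constraints, however, these bounds are exponential with resets and doubly exponential without them. The next theorem shows that neither can be avoided. We write $\operatorname{poly}(k)$ for a quantity bounded by $k^C$, with $C$ an absolute constant.

**Theorem 2.** *Let $k$ be sufficiently large, and consider either of the following cases.*

*(a) The tanh cost, with $N_c=k+1$, $N_a=3k-1$, $m\le3k^8$ and $\delta_k=5\cdot2^{-k}$.*

*(b) The saturated quadratic cost, with $N_c=k(k+3)/2$, $N_a=k$, $m=1$ and $\delta_k=e^{-k/1000}$.*

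*There are plants $(f_\sigma,g)$, indexed by $\sigma\in\{\pm1\}^k$, that share $g,Q,\xi,\phi_c,\phi_a,\mathcal W$ and have the following properties.*

1. *Each satisfies Assumption 1 with $d\le N_c$. In case (a) all data are $C^\infty$.*
2. *The numbers $n,\kappa,|\xi|,V^*(\xi)$, and the global bounds and Lipschitz constants of $f_\sigma,g,\phi_a,\nabla\phi_c$, are $\operatorname{poly}(k)$. Outside the unit ball, $Q\ge1/(k+1)$.*
3. *Let $\sigma$ be uniformly random. For every learner, every integer $\nu\ge1$ and every $t>0$, the following holds with probability at least*
$$1-\delta_k\,\nu\ln(1+t/\nu). \tag{7}$$
*Throughout the first $\nu$ trials, and up to total time $t$, the norm of the state is at least $4$ plus the time elapsed in the current trial.*

Since $\nu\ln(1+t/\nu)\le t$, every learner has a plant on which, with probability at least $1/2$, it stays outside the unit ball for time $1/(2\delta_k)$, however often it resets. Without resets we may take $\nu=1$. The time and the peak of the state are then at least $\exp(1/(2\delta_k))-1$. In case (a), $d\le k+1$, so the exponent in Theorem 1 is sharp up to a factor $O(\log k)$ for fixed $\epsilon$.

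Theorem 2 applies in particular to the tuning law of [9], with any exploration that respects the constraint. Our critic features grow linearly, so they are bounded only on bounded sets. The theorem shows that confinement to a set of moderate size cannot be deduced from the accuracy of the networks.

We now show that an admissible policy removes the obstacle.

**Assumption 2.** There are a number $L\ge\max(\kappa,N_c+mN_a)$, a closed ball $\Omega$ about the origin of radius at most $L$, and a policy $\mu_0$ admissible on $\Omega$, such that $\Omega\supset\{V^*\le2\kappa^4V^{\mu_0}(\xi)\}$. On $\Omega$, the maps $f,g,\phi_a$ are $L$-Lipschitz, $\|g\|\le L$, and for all $W\in\mathcal W$,
$$Q\ge|x|^2/L,\qquad |x|^2/L\le V_W\le L|x|^2,\qquad V^{\mu_0}\le L|x|^2.$$

**Theorem 3.** *Consider the tanh cost under Assumptions 1 and 2, and let $\epsilon\in(0,1]$. A learner that is given $\mu_0$ and $L$ can reach a final trial in which $x(t)\to0$ and $J\le V^*(\xi)+\epsilon$. The number, total duration and total cost of the earlier trials are bounded by a polynomial in $L$ and $\ln(e/\epsilon)$.*

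Each plant of Theorem 2(a) satisfies Assumption 2 with $L=\operatorname{poly}(k)$ and with its own optimal policy as $\mu_0$. This follows from Theorem 2 and (10) below. The hard plants are thus within the scope of Theorem 3, except that $\mu_0$ is not given.

## 4 Proof of Theorem 1

Each $\mathcal W_j$ is compact and contains $W^*$, so $s_j\le V^*(\xi_j)$. The origin is an equilibrium of every closed loop used. Hence it is not reached in finite time, and $s_j>0$ by (4). By (6), throughout stage $j$,
$$V_{W_j}(x(t))+\int(Q+U)\,dt\le(1+\epsilon)s_j. \tag{8}$$
This gives the cost bound. With (4), it also gives $V^*(x(t))\le2\kappa^2V^*(\xi_j)$, so the state is bounded in each stage. Summing over the stages gives the bound without resets. If a stage never ends, then $x$ and $\dot x$ are bounded and $\int Q<\infty$, so $x\to0$.

For a completed stage $j$,
$$E_j(W_j)=\epsilon s_j,\qquad E_j(W_l)=0\quad(l>j). \tag{9}$$
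On the ball $|W|\le\kappa$, Assumption 1b and (8) give
$$|\nabla_{w_c}E_j|\le3\kappa s_j,\qquad |\nabla_{w_a}E_j|\le2\int|\phi_a|\,|u-\vartheta(v_W)|\,dt\le8\kappa^2s_j.$$
By (9), the points $W_j$ are therefore $\epsilon/(11\kappa^2)$-separated. A volume comparison in the span of $\mathcal W$ gives the first bound on $M$.

In the unconstrained case, each $E_j$ is a linear combination of $1$, the entries of $W$ and the entries of $w_aw_a^\top$. The functions $1,E_1,\dots,E_{M-1}$ are linearly independent, as one sees by evaluating at $W^*,W_{M-1},\dots,W_1$ in turn. This gives the second bound. ∎

## 5 Proof of Theorem 2

We build a system on which $2^k$ critics solve (2) simultaneously, except near the direction in which the learner is moving. There, saturation invalidates a tiny fraction of them. Each true plant differs from this system only where its own critic is invalid.

### 5.1 Reduction to a Prototype

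A *prototype* consists of vectors $w_\sigma,e\in\mathbb R^N$ with $w_\sigma^\top e=1$, a number $q\in[\frac1{k+1},1]$, and a system with state $x=(x_0,z)\in\mathbb R\times\mathbb R^N$,
$$\dot x_0=1,\qquad\dot z=F(x)-2G(x)u,\qquad u\in[-1,1]^m.$$
The maps $F,G$ are smooth for $x_0>0$, and the initial state $\xi$ has $x_0\ge4$. We require three properties.

- **(P1)** $G^\top w_\sigma=w_{a,\sigma}^\top\varphi(x)$, where $\varphi$ is smooth and $w_{a,\sigma}$ is linear in $w_\sigma$.
- **(P2)** $N,m,|w_\sigma|,|w_{a,\sigma}|,|e|,|\xi|$, and the bounds and Lipschitz constants of $F,G,\varphi$ on $\{x_0\ge1\}$, are $\operatorname{poly}(k)$.
- **(P3)** Every trajectory from $\xi$ satisfies $w_\sigma^\top z\ge qx_0$ for all $\sigma$.

Define the residual
$$H_\sigma=q+w_\sigma^\top F-\Psi(G^\top w_\sigma).$$
A trajectory *exposes* $\sigma$ if $H_\sigma\neq0$ at one of its points.

**Lemma 1.** *Suppose that every trajectory of a prototype, from $\xi$ and of duration $t$, exposes at most a fraction $\delta_k\ln(1+t)$ of the indices. Then properties 1–3 of Theorem 2 hold with $N_c=N$ and $N_a=\dim\varphi$.*

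*Proof.* By (P2), $|x|\le\operatorname{poly}(k)\,x_0$ along trajectories. By (P3), there is $c\in(0,1]$ with $1/c=\operatorname{poly}(k)$ such that $\min_\sigma w_\sigma^\top z\ge9c|x|$ along them. Put
$$\ell(x)=-\frac ck\ln\sum_\sigma\exp\Big(-\frac{k\,w_\sigma^\top z}{c|x|}\Big).$$
Then $\ell\le\min_\sigma w_\sigma^\top z/|x|\le\ell+c$. The function $\ell$ is homogeneous of degree zero, and its first two derivatives on the unit sphere are $\operatorname{poly}(k)$.

Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define
$$\bar\phi=\chi_0\big(\tfrac{\ell}{2c}\big)z+\big(1-\chi_0\big(\tfrac\ell{2c}\big)\big)|x|e,\qquad \chi=\chi_0\big(\tfrac\ell{8c}\big)\chi_0\big(\tfrac{x_0}4\big),$$
$$\phi_c=\chi_0(|x|)\bar\phi+\big(1-\chi_0(|x|)\big)c|x|^2e,\qquad \phi_a=\chi\varphi,$$
$$Q=q\chi_0(|x|)+q\big(1-\chi_0(|x|)\big)|x|^2.$$
Let $V_\sigma=w_\sigma^\top\phi_c$. The function $w_\sigma^\top\bar\phi$ is homogeneous of degree one and is at least $c|x|$. Consequently
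$$x^\top\nabla V_\sigma\ge V_\sigma\ge c\min(|x|,|x|^2),\qquad|\phi_c|\le\operatorname{poly}(k)\min(|x|,|x|^2). \tag{10}$$

Let $f_0=\chi\cdot(1,F)$ and $g=-2\chi\cdot(0,G)$. On a neighborhood of the support of $\chi$ we have $\phi_c=z$ and $Q=q$. Therefore
$$v_\sigma:=-\tfrac12g^\top\nabla V_\sigma=w_{a,\sigma}^\top\phi_a.$$
Now set
$$\bar H_\sigma=Q+\nabla V_\sigma^\top f_0-\Psi(v_\sigma),\qquad f_\sigma=f_0-\frac{\bar H_\sigma}{x^\top\nabla V_\sigma}\,x.$$
For $|x|\le\frac12$ this reads $f_\sigma=-qx/(2c)$. For $|x|\ge1$, the field $x/(x^\top\nabla V_\sigma)$ is homogeneous of degree zero. With (10) and (P2), it follows that $f_\sigma$ is bounded and Lipschitz with constants $\operatorname{poly}(k)$. It is smooth when $\psi$ is.

By construction, $(V_\sigma,v_\sigma)$ is a proper solution of (2) for the plant $(f_\sigma,g)$. Take $\mathcal W=\{(w_\sigma,w_{a,\sigma})\}$. Assumption 1b follows from (10) and from the fact that $Q=q$ on the support of $\phi_a$. This proves properties 1 and 2.

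Along prototype trajectories $\chi=1$. They are therefore the trajectories of $(f_0,g)$ from $\xi$, and $\bar H_\sigma=H_\sigma$ on them. Fix the learner's seed and run it on $(f_0,g)$, stopping after $\nu$ trials or at total time $t$, whichever comes first. If the trials have lengths $t_i$, the exposed fraction is at most
$$\delta_k\sum_i\ln(1+t_i)\le\delta_k\,\nu\ln(1+t/\nu).$$
For an unexposed $\sigma$, we have $f_\sigma=f_0$ along the whole run. The run on $(f_\sigma,g)$ is then the same, and $|x|\ge x_0$ on it. Averaging over the seed proves property 3. ∎

### 5.2 Case 1: The tanh Cost

The next lemma shows that shifted tanh inputs can produce a Hamiltonian that is exactly quadratic at all but two of the relevant points. Exactness is needed while the gain $\beta$ rises from zero, since any discrepancy could reveal $\sigma$.

Let $\psi=2\ln\cosh$, $K=k^4$, $\beta_1=K/(k-1)$ and $\mathcal L=K^{-1}\mathbb Z\cap[-K,K]$. Let $\mathcal P$ be the space of real polynomials of degree at most $k-3$, with the supremum norm on $[-K,K]$. For $p\in\mathcal P$ put
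$$S(s,p)=\sum_{b\in\mathcal L}\psi\big(s-b+p(b)\big).$$

**Lemma 2.** *For large $k$ there are smooth maps $\beta\mapsto p_\beta\in\mathcal P$ and $\beta\mapsto a(\beta)\in\mathbb R$ on $[0,\beta_1]$ such that*
$$\Delta_j(\beta):=a(\beta)+2K\beta^2j^2-S(\beta j,p_\beta)$$
*vanishes for $j\in\{-k+2,-k+4,\dots,k-2\}$, and*
$$\Delta_{\pm k}(0)=0,\qquad\Delta_{\pm k}(\beta)\ge-1,\qquad\Delta_{\pm k}(\beta_1)\ge k^{10}.$$
*The coefficients of $p_\beta$ in the basis $(b/K)^l$, and their derivatives in $\beta$, are at most $1$ in modulus. Both $a$ and $a'$ are $\operatorname{poly}(k)$.*

*Proof.* Call a quantity *moderate* if it is at most $e^{O(k^2\ln k)}$, and *negligible* if it is at most a moderate multiple of $e^{-2k^3}$. Let $I=[-K+\beta_1,K-\beta_1]$. This interval contains all the nodes $\beta j$ with $|j|\le k-2$.

*Step 1: the lattice sum.* Bernstein's inequality gives $|p(b)|\le\|p\|(2+2|b|/K)^k$ for complex $b$. Define
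$$Ap(s)=\int_{\mathbb R}p(b)\,\psi''(s-b)\,db.$$
Then $A$ maps $\mathcal P$ to itself with norm $e^{O(k)}$. Since $\int\psi''=4$, the operator $A/4-\mathrm{Id}$ lowers the degree. A finite Neumann series shows that $\|A^{-1}\|$ is moderate.

We use the trapezoidal estimate [23, Theorem 5.1]. Suppose that $\Phi$ is holomorphic in $|\operatorname{Im}b|<\frac12$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M_0$ on every horizontal line in the strip. Then
$$\Big|K^{-1}\sum_{b\in K^{-1}\mathbb Z}\Phi(b)-\int\Phi\Big|\le\frac{2M_0}{e^{\pi K}-1}.$$

Apply this to $\Phi(b)=p(b)\psi''(s-b)$, with $\|p\|\le1$ and complex $s$ within distance $\frac12$ of $I$. For $|\operatorname{Im}w|\le1$ we have $|\psi''(w)|\le Ce^{-2|\operatorname{Re}w|}$. So $M_0$ is moderate. The terms with $|b|>K$ sum to a moderate multiple of $e^{-2\beta_1}$, and $\beta_1\ge k^3$. Cauchy's estimates now show that
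$$\Big\|\sum_{b\in\mathcal L}p(b)\psi''(\cdot-b)-KAp\Big\|_{C^k(I)}\quad\text{is negligible for }\|p\|\le1. \tag{11}$$

*Step 2: the exact correction.* Let $h(s,p)=\partial_sS(s,p)-4Ks$. By symmetry $h(0,0)=0$. So (11) with $p=1$ shows that $h(\cdot,0)$ is negligible in $C^k(I)$. By (11) again, $\partial_ph(\cdot,0)-KA$ is negligible as an operator from $\mathcal P$ to $C^k(I)$. The first two $p$-derivatives of $h$ are moderate in the same sense for all $p$, because the derivatives of $\tanh$ up to order $k+2$ are moderate on $\mathbb R$.

For $h\in C^k(I)$, interpolate a primitive of $h$ at the $k-1$ nodes $\beta j$ by a polynomial of degree at most $k-2$. Let $\Pi_\beta h\in\mathcal P$ be the derivative of this polynomial. Then $\Pi_\beta$ is the identity on $\mathcal P$.

In Newton's form of the interpolant, a divided difference of order $i$ is an integral of $h^{(i-1)}$ over a simplex (the Hermite–Genocchi formula). This formula also defines $\Pi_0$. It shows that $\Pi_\beta h$ is smooth in $\beta$ for smooth $h$, and that $\|\Pi_\beta\|$ and $\|\partial_\beta\Pi_\beta\|$ are moderate.

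Consider the map
$$p\mapsto p-(KA)^{-1}\Pi_\beta h(\cdot,p)$$
on the ball $\|p\|\le e^{-k^3}$. Its value at $0$ is negligible. Its derivative is $(KA)^{-1}\Pi_\beta\big(KA-\partial_ph(\cdot,p)\big)$, whose norm is a moderate multiple of $e^{-k^3}$. It is therefore a contraction of the ball, and its fixed point $p_\beta$ is smooth in $\beta$.

Since $h(\cdot,p_\beta)$ is a moderate multiple of $e^{-k^3}$ in $C^k(I)$, implicit differentiation gives the same bound for $\partial_\beta p_\beta$. The coefficient bounds follow. The equation $\Pi_\beta h(\cdot,p_\beta)=0$ says that $S(s,p_\beta)-2Ks^2$ takes one value at all the nodes. Call this value $a(\beta)$. Evaluating at one node gives the bounds on $a$ and $a'$. It is also clear that $\Delta_{\pm k}(0)=0$.

*Step 3: the two remaining points.* Let $R(s)=S(0,0)+2Ks^2-S(s,0)$, an even function with $R(0)=0$. It is negligible on $I$, and $|S(s,p_\beta)-S(s,0)|\le2|\mathcal L|e^{-k^3}$. Hence $\Delta_{\pm k}(\beta)=R(\beta k)+o(1)$, uniformly in $\beta$.

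The sum of $\psi''(s-b)$ over the whole lattice $K^{-1}\mathbb Z$ is $4K+O(Ke^{-\pi K})$. Since $\psi''>0$, this gives $R''\ge-O(Ke^{-\pi K})$ on $\mathbb R$. For $s\ge K+1$,
$$R''(s)\ge4K-K\int_0^\infty\psi''=2K.$$
Thus $R\ge-o(1)$ on $[0,2K]$. Finally, $\beta_1k=K+\beta_1$, so
$$R(\beta_1k)\ge K(\beta_1-1)^2-o(1)\ge k^{10}+1.\qquad∎$$

**The prototype.** Let $z=(\rho,y)\in\mathbb R\times\mathbb R^k$, $w_\sigma=(1,\sigma)$, $e=(1,0)$ and $q=1$. A constant $B$ will be fixed below. Put
$$\tau=\operatorname{sign}y,\qquad\beta=\beta_1\prod_{i=1}^k\chi_0\Big(\frac{|y_i|}{Bx_0}-\frac12\Big).$$
So $\beta=0$ unless all $|y_i|>Bx_0$, and $\beta=\beta_1$ if all $|y_i|\ge\frac32Bx_0$.

Define $\gamma\ge0$ by $\psi(\gamma)=8K\beta^2$. The map $s\mapsto\operatorname{sign}(s)\sqrt{\psi(s)}$ is a smooth diffeomorphism of $\mathbb R$, and its inverse and the derivative of its inverse grow polynomially. So $\gamma$ is a smooth function of $\beta$, with value and derivative $\operatorname{poly}(k)$. The products $\beta\tau_i$ and $\gamma\tau_i$ are smooth, since $\beta$ vanishes near $y_i=0$.

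We specify each column of $G$ by the affine function of $\sigma$ that it contributes to $G^\top w_\sigma$:
$$B\sigma_i\ \ (1\le i\le k),\qquad\beta\,\tau^\top\sigma-b+p_\beta(b)\ \ (b\in\mathcal L),\qquad\tfrac\gamma2(\tau_i\sigma_i-\tau_l\sigma_l)\ \ (i<l).$$
There are $m\le3k^8$ columns. Property (P1) holds with $3k-1$ features: the constant $1$, the $\beta\tau_i$, the $\gamma\tau_i$ and the coefficients of $p_\beta$. Set
$$F=\big(k\psi(B)+a(\beta)+2K\beta^2k^2-1,\ 0\big).$$

Let $j=\tau^\top\sigma$. Exactly $(k^2-j^2)/4$ pairs $i<l$ have $\tau_i\sigma_i\ne\tau_l\sigma_l$. The third group of columns therefore contributes $2K\beta^2(k^2-j^2)$ to $\Psi(G^\top w_\sigma)$, and
$$H_\sigma=\Delta_j(\beta). \tag{12}$$
In particular $H_\sigma=0$ unless $\beta>0$ and $\sigma=\pm\tau$.

The second and third groups contribute at most $L_0=2|\mathcal L|\beta_1+k\max\gamma$ to $|\dot y_i|$. This number is $\operatorname{poly}(k)$ and does not depend on $B$. Take
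$$B=2(kL_0+2m+2),\qquad \xi=(4,\,8kB,\,0).$$
Then (P2) holds, and $|\dot y_i|\le2B+L_0\le3B$.

**Verification of (P3).** With $v=G^\top w_\sigma$,
$$\frac d{dt}w_\sigma^\top z=H_\sigma-1+\sum_{i=1}^m\big(\psi(v_i)-2u_iv_i\big). \tag{13}$$
We have $\psi(s)\ge2|s|-2\ln2$, so each summand is at least $-2\ln2$. Average (13) over $\sigma$. The left side becomes $\dot\rho$, each summand of the first group becomes $\psi(B)$, and $H_\sigma\ge-1$. Hence $\dot\rho\ge2kB-2m$, and
$$\rho\ge(2kB-2m)x_0,\qquad|y_i|\le(2B+L_0)x_0.$$
If some $|y_i|\le\frac32Bx_0$, it follows that
$$\min_\sigma w_\sigma^\top z=\rho-\sum_i|y_i|\ge\big(\tfrac B2-2m-kL_0\big)x_0=2x_0.$$

Suppose that there is a first time at which $\min_\sigma w_\sigma^\top z=x_0$. At that time all $|y_i|>\frac32Bx_0$, so $\beta=\beta_1$ and the minimizer is $\sigma=-\tau$. By (12) and (13), its value grows near that time at a rate of at least $k^{10}-2m>1$. It cannot then have reached $x_0$ from above. This proves (P3).

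**Exposure.** Consider the distinct sign vectors $\tau$ that occur while $\beta>0$. At the first of them, $Bx_0<|y_i|\le3B(x_0-4)$, so $x_0>6$. If two different ones occur at clock values $x_0<x_0'$, some $y_i$ changes sign between them. Then $B(x_0+x_0')\le3B(x_0'-x_0)$, so $x_0'\ge2x_0$.

If $r$ sign vectors occur within time $t$, we get $1.5^r\le1+t$. At most $2r\le5\ln(1+t)$ indices are exposed. Lemma 1 now proves case (a).

### 5.3 Case 2: A Single Saturating Input

Here $\psi$ is exactly quadratic on $[-1,1]$, so no correction is needed. The one input is shared in time among $k+1$ directions.

Let $\bar\sigma=\sigma/\sqrt k$ and $q=1/(k+1)$. Let $z=(Y,y)$, where $Y$ is a symmetric $k\times k$ matrix and $y\in\mathbb R^k$. Define $w_\sigma$ and $e$ by
$$w_\sigma^\top z=\bar\sigma^\top Y\bar\sigma+y^\top\bar\sigma,\qquad e=(\mathrm{Id},0).$$
Put $\bar y=y/(qx_0)$, $\hat y=y/|y|$ and $\alpha=\frac\pi2\chi_0(|\bar y|/2)$. With $e_i$ the standard basis of $\mathbb R^k$, define
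$$\omega_0=10\sin\alpha\ \hat y,\qquad\omega_i=10\big(e_i-(1-\cos\alpha)\hat y\hat y^\top e_i\big)\quad(1\le i\le k).$$
These are smooth functions of $\bar y$ with Lipschitz constant $O(1)$. They satisfy $|\omega_i|\le10$ and $\sum_{i=0}^k\omega_i\omega_i^\top=100\,\mathrm{Id}$. If $|\bar y|\ge2$, then $\omega_i\perp y$ for $i\ge1$.

Fix a smooth function $\lambda:[0,1]\to[0,1]$ that vanishes near the endpoints and has $\int\lambda^2=\frac12$. Set
$$\omega=\lambda(x_0-\lfloor x_0\rfloor)\,\omega_i,\qquad i\equiv\lfloor x_0\rfloor \pmod{k+1}.$$
The prototype is
$$\dot Y=\omega\omega^\top-q\,\mathrm{Id},\qquad\dot y=-2u\omega,$$
started at $x_0=(k+1)^4$, $Y=48qx_0\,\mathrm{Id}$ and $y=0$. Properties (P1) and (P2) hold with $\varphi=\omega$, and
$$H_\sigma=\big(|\omega^\top\bar\sigma|-1\big)_+^2.$$

While $|\bar y|\ge2$, the norm $|y|$ changes only in the slot $i=0$, and at a rate of at most $20$. Hence $|y|\le20qx_0+20$. It follows that $|\bar y|\le40$ and $|\dot{\bar y}|\le60/(qx_0)$.

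Over one period of length $k+1$, the integral of $\omega\omega^\top$ is therefore $50\,\mathrm{Id}+O(k^3/x_0)$. For large $k$, the matrix $Y$ gains at least $48\,\mathrm{Id}$ per period, so $Y\succeq(48qx_0-49)\mathrm{Id}$. Thus $w_\sigma^\top z\ge28qx_0-69\ge qx_0$, which is (P3).

In time $t$, the path of $\bar y$ has length $l\le60(k+1)\ln(1+t)$. If $l\le1$, then $\alpha=0$ and $|\omega^\top\bar\sigma|\le10/\sqrt k$, so nothing is exposed. Otherwise, divide the path into $O(l)$ arcs on which each $\omega_i$ varies by at most $\frac12$.

An exposed $\sigma$ has $|\omega_i^\top\bar\sigma|>\frac12$ at the start of some arc, for some $i$. By Hoeffding's inequality, each such condition holds for a fraction at most $2e^{-k/800}$ of the indices. The exposed fraction is thus $O(k^2)e^{-k/800}\ln(1+t)$. Lemma 1 proves case (b). ∎

## 6 Proof of Theorem 3

The learner follows $\mu_0$ for a while and then switches to a candidate policy. It searches for a switching time after which the remaining candidates disagree only slightly. On such a trajectory the Bellman error is nearly quadratic in $W$.

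Write $\operatorname{poly}$ for quantities bounded by $L^C$, with $C$ absolute. Fix
$$c=\frac1{8\kappa^3},\qquad\frac1\theta=L^{C_2}\ln\frac e\epsilon,\qquad\ln\frac1\eta=L^{C_1}\ln\frac1{\theta\epsilon}.$$
The absolute constants $C_1$ and then $C_2$ will be taken large. Let
$$D(v,v_0)=\Psi(v)-\Psi(v_0)-\nabla\Psi(v_0)^\top(v-v_0),$$
so that $0\le D(v,v_0)\le|v-v_0|^2$. If $u=\tanh v_W$ on $I=[t_0,t_1]$, then (5) gives
$$E_I(W')=E_I(W)+\big[V_{W'}-V_W\big]_{x(t_0)}^{x(t_1)}-\int_ID(v_{W'},v_W)\,dt. \tag{14}$$

**Probes.** The learner works in rounds. In each round it holds a compact set $\mathcal S\subset\mathcal W$ containing $W^*$, initially $\mathcal W$. Put
$$b(x)=\max_{W,W'\in\mathcal S}|v_W(x)-v_{W'}(x)|.$$
Let $x^s$ be the state reached from $\xi$ after time $s$ under $\mu_0$. For $W\in\mathcal S$, the *probe* $(s,W)$ is the trajectory from $x^s$ under $u=\tanh v_W$. It uses one trial. For a subinterval $I$ of the probe, let
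$$\mathcal B_I=\max_{W'\in\mathcal S}\int_ID(v_{W'},v_W)\,dt.$$
The probe is stopped at the first of the following events, with ties resolved in this order.

1. *Witness:* $|E_I(W')|\ge c(\mathcal B_I+\eta^2)$ for some subinterval $I$ and some $W'\in\mathcal S$.
2. *Unsafe:* $b(x)\ge\theta$.
3. *Arrival:* $V_W(x)\le c\eta^2$.

Assumption 1b gives $c\mathcal B_I\le\frac12\int_IQ$. By (6), on every subinterval up to the stopping time,
$$V_W(x(t_1))+\tfrac12\int_I(Q+U)\,dt\le V_W(x(t_0))+c\eta^2. \tag{15}$$
With (4), this keeps the probe in $\Omega$ and bounds its cost by $\operatorname{poly}$. Since $Q\ge V_W/L^2$ on $\Omega$, it also shows that $V_W$ halves within time $8L^2$ as long as the probe runs. So every probe stops within time $\operatorname{poly}\cdot\ln(1/\eta)$.

**Step 1: testing a switching time.** To *test* $s$, probe an arbitrary $W\in\mathcal S$. End the test if the probe gives a witness or is unsafe. Otherwise it arrives; let $\mathcal B$ be $\mathcal B_I$ for the whole probe. If $\mathcal B\le\eta^2$, declare $s$ *certified*. If not, repeat with a $W'$ that attains $\mathcal B$.

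Suppose that this second probe also arrives, with value $\mathcal B'$. At arrival, all critics are at most $\eta^2/8$ by (4). Put $\Delta=V_{W'}(x^s)-V_W(x^s)$. Neither probe gave a witness, so (14) yields
$$\mathcal B\le-\Delta+\tfrac{\eta^2}8+2c(\mathcal B+\eta^2),\qquad0\le\Delta+\tfrac{\eta^2}8+2c(\mathcal B'+\eta^2).$$
Adding these and using $c\le\frac1{16}$ gives $\mathcal B\le\frac12\eta^2+\frac18(\mathcal B+\mathcal B')$. Since $\mathcal B>\eta^2$, we obtain $\mathcal B'\ge3\mathcal B$. As $\mathcal B\le\operatorname{poly}$ always, a test ends after $O(\ln(L/\eta))$ probes.

**Step 2: if $s$ is certified and $|s'-s|\le\eta$, no probe from $x^{s'}$ is unsafe.** Let $\bar x$ be the certifying probe, with weights $W_0$. On $\Omega$ we have $|v_W|\le L^3$, so $D(v_W,v_{W_0})\ge e^{-2L^3}|v_W-v_{W_0}|^2$.

For $W\in\mathcal S$, let $h(t)=|v_W-v_{W_0}|(\bar x(t))$. This function is $\operatorname{poly}$-Lipschitz, satisfies $\int h^2\le e^{2L^3}\eta^2$, and is at most $\operatorname{poly}\cdot\eta$ at arrival. A value $h_0$ exceeding twice the final value is followed by an interval of length $h_0/\operatorname{poly}$ on which $h\ge h_0/2$. Therefore
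$$\sup_t b(\bar x(t))\le\operatorname{poly}\cdot\big(e^{2L^3}\eta^2\big)^{1/3}.$$

Let $r=\theta/(5L^4)$, and let $T$ be the first time at which $V_{W_0}(\bar x)\le r^2$. By the halving property, $T\le\operatorname{poly}\cdot\ln(1/\theta)$. Let $x$ be a probe $(s',W)$. Gronwall's inequality gives, while this probe runs and $t\le T$,
$$|x(t)-\bar x(t)|\le\operatorname{poly}\cdot e^{\operatorname{poly}\cdot T}\big(e^{2L^3}\eta^2\big)^{1/3}.$$
For $C_1$ large, both of the last two bounds are at most $r$. Since $b$ is $2L^2$-Lipschitz on $\Omega$, we get $b(x(t))<\theta$ for $t\le T$.

If the probe is still running at time $T$, then $|x(T)|\le2\sqrt L\,r$. By (15), $V_W\le5L^2r^2$ from then on. Hence $b(x)\le2L^2|x|<\theta$ from then on as well.

**Step 3: one round.** Along the trajectory of $\mu_0$ we have $V^{\mu_0}(x^s)\le L^3e^{-s/L^2}$. So at $s_\infty=L^2\ln\big(L^5/(c\eta^2)\big)$ every probe arrives at once, and $s_\infty$ is certified.

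Test $s=0$. If it is unsafe, bisect $[0,s_\infty]$, keeping an unsafe left endpoint and a certified right endpoint. By Step 2, a witness appears before the interval has length $\eta$. Thus, within $O(\ln^2(L/\eta))$ probes, a round either finds a witness or certifies $s=0$.

If it finds a witness on $I$, replace $\mathcal S$ by $\{W\in\mathcal S:E_I(W)=0\}$ and begin a new round. If it certifies $s=0$, continue the certifying trial with $\mu_0$. By (6) and (14) with $W'=W^*$, the probe costs at most $V^*(\xi)+\eta^2$. The continuation costs at most $L^2\eta^2$. The total is at most $V^*(\xi)+\epsilon$.

**Step 4: the number of rounds.** Since $|(\ln\psi'')'|\le2$, the quadratic Taylor polynomial of $D(\cdot,v_0)$ at $v_0$ differs from $D(v,v_0)$ by at most $4\theta D(v,v_0)$ when $|v-v_0|\le\theta$.

Suppose that round $j$ finds a witness $W_j$ on $I_j$. We have $b\le\theta$ on $I_j$. By (14), there is a vector $a_j$ with $|a_j|\le\operatorname{poly}\cdot\eta^{-2}$ such that, on that round's set $\mathcal S$,
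$$\Big|\frac{E_{I_j}(W)}{\mathcal B_{I_j}+\eta^2}-a_j^\top\zeta(W)\Big|\le4\theta,\qquad\zeta(W)=(1,W,W\otimes W).$$
Write $\zeta_j=\zeta(W_j)$, and let $Z=\operatorname{poly}$ bound $|\zeta|$ on $\mathcal W$. For $\theta\le c/8$,
$$|a_j^\top\zeta_j|\ge c/2,\qquad|a_j^\top\zeta_l|\le4\theta\quad(l>j).$$

Put $\Sigma_l=(\theta/Z)^2\,\mathrm{Id}+\sum_{j<l}a_ja_j^\top$. Then $\zeta_l^\top\Sigma_l\zeta_l\le16\theta^2l$. By the Cauchy–Schwarz inequality,
$$a_l^\top\Sigma_l^{-1}a_l\ge1\qquad\text{for }l\le R_0:=\big\lfloor c^2/(64\theta^2)\big\rfloor.$$
So $\det\Sigma_l$ at least doubles at each such step. If $R_0$ rounds ended with witnesses, we would have
$$2^{R_0}\le\big(1+R_0Z^2\theta^{-2}\max_j|a_j|^2\big)^{(1+L)^2},$$
and hence $R_0\le\operatorname{poly}\cdot L^{C_1}\ln\frac1{\theta\epsilon}$. This is false when $C_2$ is large.

There are therefore at most $R_0$ rounds. The number $R_0$, the number of probes per round, and the duration and cost of each trial are all polynomial in $L$ and $\ln(e/\epsilon)$. ∎

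## 7 Conclusion

With exact actor and critic networks and exact measurements, an unknown input-affine system can be stabilized without an admissible policy. With resets it can also be controlled nearly optimally. Without input constraints this takes quadratically many trials. With the tanh cost it can take exponential time, and a given admissible policy brings it back to polynomial time under Assumption 2. An efficient method for the constrained problem therefore needs information beyond the accuracy of its networks.

The lower bound is a worst-case statement about constructed plants, and the upper bounds count experiments only. We have not settled whether the lower bound holds for a single tanh input, or for plants whose trajectories all remain in a set of polynomial size.
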